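\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\E}{\mathrm{E}}

\title{Cluster Depth Tests with Point-Wise Strong Control of the Family-Wise Error Rate in Finite Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cluster depth tests judge each time point of an M/EEG signal by its statistic and by its position within a cluster. Frossard and Renaud stated that they control the family-wise error rate (FWER) asymptotically, provided that the errors are stationary and that no cluster contains more than one bloc of true effects. We show that the FWER of their algorithm can be arbitrarily close to one under these conditions. We then recalibrate the tests and remove all three restrictions. The new procedure controls the FWER point-wise for every sample size, every dependence between time points and every configuration of true effects. It runs in polynomial time and applies to any adjacency graph. For weakly dependent Gaussian errors and large samples, it detects a point surrounded by $m^\gamma$ true effects, among $m$ tests and with $\gamma\le1/2$, once their standardized size exceeds $\sqrt{2(1-\gamma)\log m}$ to first order. For independent errors no procedure with strong control does better, and max-$T$ needs $\sqrt{2\log m}$.
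\end{abstract}

\section{Introduction}

Cluster-based permutation tests go back to \citet{bullmore} in brain imaging and to \citet{maris} in M/EEG. They address experiments in which the same design is tested at hundreds of time points or thousands of locations, and they draw their power from the tendency of true effects to be adjacent. A significant cluster, however, certifies none of its points individually, so it does not tell when an effect begins \citep{sassenhagen}. The cluster depth tests of \citet{fr} were designed to fill this gap.

\subsection{Error Rates and Existing Procedures}

Let $V$ be the number of true null hypotheses that a procedure rejects. The family-wise error rate (FWER) is $\Prob(V>0)$. Its control at level $\alpha\in(0,1)$ is \emph{weak} if $\Prob(V>0)\le\alpha$ when all $m$ null hypotheses are true, and \emph{strong} if the inequality holds whichever of them are true.

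The max-$T$ and min-$p$ methods \citep{wy} and their step-down versions \citep{troendle,rw} achieve strong control by permutation. Recent refinements include step-down global envelopes \citep{mrkvicka} and max-$T$ tests for discrete data \citep{corradini}. These methods adapt to the correlation between tests, but they do not use the position of a point in a cluster. \citet{goeman} embed cluster extent inference in closed testing and obtain simultaneous bounds on the number of true effects in every region. Their shortcut certifies no single point when the extent threshold is at least one.

Other methods let neighbouring tests lower the critical value of a point. Adaptive Bonferroni procedures estimate the number of true nulls, either globally with independent blocks of tests \citep{guo}, or block by block with conditionally independent tests \citep{screening}. The latter is close in spirit to the calibration proposed below. The interactive test of \citet{duan} also rests on independence. The coarse-to-fine tests of \citet{lahouel} screen groups before testing their members, with error bounds that involve the number of groups containing an effect.

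Theorem~1 of \citet{fr} asserts that the cluster depth tests control the FWER under three restrictions. The control is asymptotic, the errors are stationary, and each cluster contains at most one bloc of true effects. The simulations in that article show that the last restriction matters, and the extension to spatial data is left open.

In this article we first show that the assertion is false for the original algorithm (Proposition~\ref{prop:false}), so that a stronger theorem requires a change of calibration. We then give two calibrations, both valid in finite samples and without stationarity (Theorem~\ref{thm:fwer}). The first delivers the guarantee that Frossard and Renaud intended. The second delivers strong control with no condition on the true effects. Both extend to spatial data. Finally, we show that the second attains the optimal detection boundary, which lies strictly below that of max-$T$ (Theorem~\ref{thm:power}).

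\section{Massively Univariate Tests and Cluster Depths}\label{sec:model}

At each time point, the responses of $n$ participants follow the linear model
\begin{equation}\label{eq:model}
Y_s=X\beta_s+\epsilon_s,\qquad s\in\{1,\dots,m\}.
\end{equation}
The null hypothesis at $s$ states that the $n$ entries of $X\beta_s$ are equal, as in a two-sample test, a one-way ANOVA or the overall test of a regression. Let $I$ be the set of time points where it is true. The other points are \emph{true effects}, and a maximal interval of true effects is a \emph{bloc}. We assume that the rows of the $n\times m$ error matrix, which correspond to participants, are exchangeable. The test statistic $F_s$ is any real function of $Y_s$ and $X$.

Fix a threshold $\tau$. A \emph{cluster} is a maximal interval $\{a,\dots,e\}$ on which $F_s>\tau$. A point $s$ of this cluster has depth $s-a+1$ from the head and $e-s+1$ from the tail. We write $\Delta_s$ for the smaller of these two depths in the observed signal, and set $\Delta_s=0$ outside the clusters.

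The counterexample and the power results use a special case, which we call the \emph{Gaussian model}:
\[
Y_{is}=\nu_s+x_i\theta_s+\epsilon_{is}.
\]
Here $x_i=\pm1$ labels two groups of equal size, the error rows are independent $N(0,\Sigma)$ vectors, $\Sigma$ is positive definite with unit diagonal, and $F_s$ is the usual $F$ statistic. Theorem~\ref{thm:fwer} does not require this model.

\section{False Discoveries in the Original Cluster Depth Tests}\label{sec:original}

We recall Algorithms~2 and~3 of \citet{fr}. The group averages are removed and the residuals are permuted \citep{terbraak}. In each permuted signal, $D_j$ is the largest statistic at depth $j$ from the head of a cluster, or $0$ if there is none. A cluster containing the first time point is ignored. Each observed cluster is then compared, on its own, with the distribution of $(D_1,D_2,\dots)$ by the step-down method of \citet{troendle}. The computation is repeated from the tail, and each point receives the larger of its two adjusted $p$-values.

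\begin{proposition}\label{prop:false}
Let $\alpha\in(0,1)$, $\tau>0$ and $\eta>0$. There is a Gaussian model with fixed $m$, stationary errors and fixed effects $\theta_s$ in which the original cluster depth tests satisfy
\[
\liminf_{n\to\infty}\Prob\big(V>0\text{ and every cluster meets at most one bloc}\big)\ge1-\eta .
\]
The tests may use all permutations, or a number of random permutations that tends to infinity with $n$.
\end{proposition}

The proof is in Appendix~\ref{app:false}. It exploits the fact that the step-down is run separately in each cluster. When a null point at depth $j$ is followed by a long bloc, the true effects remove all larger depths from the family, and the point is corrected for only $j$ depths. Different clusters spend the error rate on different values of $j$, and the sum of the levels $\alpha/j$ diverges.

The example has nearly periodic errors and a very large $m$, so it does not contradict the simulations of \citet{fr}. The same construction already exceeds the nominal level with $m=28$, $\alpha=5\%$ and $\tau$ at the 95th percentile.

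\section{Point-Wise Significance in Finite Samples}\label{sec:new}

\subsection{The Recalibrated Cluster Depth Algorithm}

We keep the clusters and the principle that a point is judged by its own statistic and by the less favourable of its two depths. We make three changes. The raw signals are permuted instead of the residuals. The test for depth $d$ is open to all points of depth at least $d$. The error rate is divided among the depths once, for all clusters together.

Choose in advance a set $\mathcal D$ of depths containing $1$, and weights $w_d>0$ with $\sum_{d\in\mathcal D}w_d\le1$. Our default takes the powers of two up to $m$, with $w_1=1/2$ and the other half shared equally. The count $N_d(x)$ in Algorithm~\ref{algo} is defined in Section~\ref{sec:calib}.

\medskip
\begin{algorithm}[H]
\KwResult{An adjusted $p$-value for every time point.}
Compute the observed statistical signal $F^0$ and its depths $\Delta_s$.

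Compute the signals $F^1,\dots,F^B$ from $B$ independent uniform permutations of the rows of the data.

Set $p_s=1$ outside the clusters. Within the clusters, set
\[
p_s=\min\Big\{1,\ \min_{d\in\mathcal D,\ d\le\Delta_s}\frac{1+N_d(F^0_s)}{w_d\,(B+1)}\Big\}.
\]
Declare $s$ significant if $p_s\le\alpha$.
\caption{Recalibrated cluster depth tests.}\label{algo}
\end{algorithm}

\subsection{Details on the Calibration}\label{sec:calib}

In the \emph{border calibration}, $N_d(x)$ is the number of permuted signals that have a point with statistic at least $x$ at depth at least $d$ from the head \emph{or} from the tail of a cluster. This protects the null points that are joined to an end of their cluster by other null points.

A null point between two blocs is harder to protect, because true effects can give it any depth. The reference distribution must therefore allow for every possible null set $I$. The key is a trade-off. If a region contains few null points, it offers few chances of a false positive. If it contains many, a point of the region is deep only when all of them exceed $\tau$ together. Lemma~\ref{lem:spectral} quantifies this for all null sets at once.

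For each $d\in\mathcal D$, cut the time axis into $\lceil m/d\rceil$ \emph{cells} of $d$ consecutive points, the last being possibly shorter. Call this partition $\mathcal W_d$. Choose a constant $\pi\in(0,1)$; the natural choice is the nominal null probability of exceeding $\tau$. Define the $B\times m$ matrix $M$ and the sets $\mathcal B_t(x)$ by
\[
M_{bt}=\frac{\mathbf 1\{F^b_t>\tau\}-\pi}{1-\pi},\qquad
\mathcal B_t(x)=\{b\in\{1,\dots,B\}:F^b_t\ge x\}.
\]
Let $\|M[S,W]\|$ be the largest singular value of the submatrix with rows $S$ and columns $W$. It is $0$ for an empty submatrix.

\begin{lemma}\label{lem:spectral}
For every set $W$ of time points, every nonempty $A\subseteq W$ and every $x$,
\[
\#\Big\{b\ge1:\ \min_{t\in A}F^b_t>\tau,\ \max_{t\in A}F^b_t\ge x\Big\}\ \le\ \max_{t\in W}\big\|M[\mathcal B_t(x),W]\big\|^2 .
\]
\end{lemma}

\begin{proof}
For $t\in A$, let $k_t$ be the number of $b\in\mathcal B_t(x)$ such that $F^b>\tau$ on all of $A$. Each of these rows of $M$ equals $1$ on $A$, so its inner product with the unit vector $\mathbf 1_A/\sqrt{|A|}$ is $\sqrt{|A|}$. Hence $k_t|A|\le\|M[\mathcal B_t(x),W]\|^2$. The left side of the lemma is at most $\sum_{t\in A}k_t$, and each of these $|A|$ terms is at most the right side divided by $|A|$.
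\end{proof}

Bounding an all-ones submatrix by a singular value is a standard device of spectral graph theory \citep[see, e.g.,][]{haemers}. Its use here is that the factor $1/|A|$ cancels the number of null points exactly. The \emph{point-wise calibration} is
\begin{equation}\label{eq:pw}
N_d(x)=\min\Big\{\#\big\{b\ge1:\max_tF^b_t\ge x\big\},\ \sum_{W\in\mathcal W_d}\max_{t\in W}\big\|M[\mathcal B_t(x),W]\big\|^2\Big\}.
\end{equation}
The first term is the max-$T$ count. One evaluation of the second needs $m$ singular values, so the algorithm runs in polynomial time although it covers all $2^m$ null sets. Both terms are nonincreasing in $x$.

To see the size of the second term, suppose that the $F^b_t$ are independent copies of a variable $F$, with $\pi=\Prob(F>\tau)\le1/2$ and $x>\tau$. As $B\to\infty$, the Gram matrix of the columns of $M[\mathcal B_t(x),W]$, divided by $B$, tends to a diagonal matrix. Its entry at $t$ is $\Prob(F\ge x)$, and its other diagonal entries are $\Prob(F\ge x)\,\pi/(1-\pi)$. The second term divided by $B$ therefore tends to $\lceil m/d\rceil\,\Prob(F\ge x)$. At depth $d$, the correction is for $\lceil m/d\rceil$ tests instead of $m$.

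The point-wise calibration also has a \emph{step-down version}. After each pass of Algorithm~\ref{algo}, the significant points are deleted from the cells and from the maxima in Equation~\eqref{eq:pw}, empty cells are dropped, and the depths $\Delta_s$ are left unchanged. The remaining points are tested again until no new one becomes significant.

\subsection{Strong Control of the FWER and Limitations}

Call a null point of an observed cluster \emph{exposed} if the cluster has no true effect before it, or no true effect after it.

\begin{theorem}\label{thm:fwer}
Consider the model in Equation~\eqref{eq:model} with exchangeable error rows. The following statements hold for all $n$, $m$ and $B$, all test statistics, all $\beta_1,\dots,\beta_m$, and any dependence of the errors across time.
\begin{itemize}
\item[(a)] With the border calibration, the probability that Algorithm~\ref{algo} rejects an exposed null point is at most $\alpha$. In particular, the probability of a false positive in any cluster that meets at most one bloc is at most $\alpha$.
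\item[(b)] With the point-wise calibration, Algorithm~\ref{algo} and its step-down version satisfy
\[
\Prob(V>0)\le\alpha .
\]
\item[(c)] This step-down version rejects every point above $\tau$ that step-down max-$T$ rejects at level $w_1\alpha$ with the same permutations.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:fwer}. For each depth, it constructs an exact permutation test that uses only the columns in $I$. That test cannot be carried out, since $I$ is unknown, but $N_d$ bounds its reference distribution whatever the other columns contain.

Part~(a) is the guarantee needed to time an effect. With probability at least $1-\alpha$, every significant point has within its cluster a true effect at or before it, and a true effect at or after it. Part~(b) says more: with the same probability, every significant point is itself a true effect. This includes blocs separated by a single null point and comb-shaped effects.

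There are two costs. The weights divide the error rate among the depths, and part~(c) bounds the resulting loss against max-$T$. Also, the critical value never increases with the depth. The tests thus give up the special sensitivity of the original algorithm to abrupt onsets in very smooth noise. In addition, designs with nuisance regressors are covered only if the null columns of the data remain exchangeable.

For smooth signals, one may group the points of each cell into tiles and replace the statistics in each tile by their maximum. Lemma~\ref{lem:spectral}, applied to the tiles that meet $A$, bounds the same count. Since these bounds hold for every data set, the smallest over several tile sizes can be used in Equation~\eqref{eq:pw} with no further correction.

\subsection{Extension to Multi-Channel and Spatial Data}\label{sec:graph}

Let the tested points be vertices of a finite graph, such as a grid of voxels or of channels by time points. Attach untested border vertices, at least one in each connected component, and regard them as always below the threshold. Clusters are the connected components of $\{s:F_s>\tau\}$. The definitions extend as follows.
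\begin{itemize}
\item The depth $\Delta_s$ is the graph distance from $s$ to the nearest vertex that is not above the threshold.
\item $\mathcal W_d$ is any fixed partition of the tested points into cells of diameter at most $d-1$.
\item The border calibration counts the permuted signals in which a point with statistic at least $x$ is at distance at least $d-1$ from some point of its own cluster.
\item A null point is exposed if a path of null points in its cluster joins it to a neighbour of a vertex that is not above the threshold.
\end{itemize}
A signal in time is the path $0,1,\dots,m+1$ with border vertices $0$ and $m+1$. Theorem~\ref{thm:fwer} holds on every such graph, and we prove it in this generality.

\section{Power and Optimality}\label{sec:power}

Fixed effects are eventually detected by any reasonable test, so we compare procedures under local effects $\theta_s=\mu_s/\sqrt n$ in the Gaussian model. Fix $\tau>0$, $\gamma\in(0,1/2]$ and $r>0$, and put $L=\lceil m^\gamma\rceil$. Call a pair $(\mu,s)$ \emph{eligible} if $L\le s\le m-L+1$ and
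\[
|\mu_t|\ge\sqrt{2r\log m}\qquad\text{whenever }|t-s|<L .
\]
The effects elsewhere are unrestricted. The guaranteed point-wise power of a procedure is
\[
\Pi_m=\inf_{(\mu,s)\text{ eligible}}\ \liminf_{n\to\infty}\ \Prob(s\text{ is significant}).
\]

\begin{theorem}\label{thm:power}
Let $m\to\infty$.
\begin{itemize}
\item[(a)] Suppose that the largest eigenvalue of $\Sigma$ is $m^{o(1)}$. Run Algorithm~\ref{algo} with the default depths and weights, $B=m^2$ and $\pi=\Prob(\chi^2_1>\tau)$. With the point-wise calibration, $\Pi_m\to1$ if $r>1-\gamma$. With the border calibration, $\Pi_m\to1$ for every $r>0$.
\item[(b)] Suppose that $\Sigma$ is the identity and $r<1-\gamma$. Every procedure that controls the FWER strongly at level $\alpha$ in this model has $\limsup\Pi_m\le\alpha$.
\item[(c)] Suppose that $\Sigma$ is the identity and $r<1$. The same bound holds for every procedure with strong control that, when it rejects a point, also rejects all points with a larger statistic.
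\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:power}. By parts~(a) and~(b), the point-wise calibration attains the boundary $r=1-\gamma$ without knowing $\gamma$, $\Sigma$ or the error distribution. A procedure built for independent Gaussian errors cannot go below it. Part~(c) covers Bonferroni, Holm and step-down max-$T$, as well as min-$p$ and Troendle's method with exact marginal $p$-values. For $\gamma=1/2$, these methods need twice the squared effect size to first order. The last statement of part~(a) shows why the border calibration remains useful when only the timing of an effect is of interest.

\section{Conclusion}

The depth of a point within a cluster can lower its critical value while the FWER stays under strong control. This requires neither large samples, nor stationarity, nor any condition on the layout of the true effects, and it applies in any dimension. The original calibration lacks this property even with one bloc per cluster. Our optimality result is asymptotic, with $n$ tending to infinity before $m$, and we do not claim optimality for blocs longer than order $\sqrt m$. We report no simulations, and the size of the gain at the sample sizes of M/EEG studies remains to be measured.

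\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:fwer}}\label{app:fwer}

We start with the usual argument for random permutations \citep{hg}. The null columns $Y_I$ have exchangeable rows. Let $g_1,\dots,g_B$ be the random permutations, and let $h$ be a further independent uniform permutation. Then $(Y_I,g_1Y_I,\dots,g_BY_I)$ has the law of $(hY_I,g_1hY_I,\dots,g_BhY_I)$. The permutations $h,g_1h,\dots,g_Bh$ are independent, uniform and independent of the data. Hence the restricted signals $F^0_I,\dots,F^B_I$ are exchangeable.

Let $T^b_d=T_d(F^b_I)$ for a fixed function $T_d$, which may take the value $-\infty$. The event
\[
\Omega_d=\big\{\#\{b\in\{0,\dots,B\}:T^b_d\ge T^0_d\}\le\alpha w_d(B+1)\big\}
\]
has probability at most $\alpha w_d$. Indeed, at most $\alpha w_d(B+1)$ of the $B+1$ indices can satisfy this inequality in place of $0$, and all are equally likely to do so.

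For each calibration we construct $T_d$ with two properties:
\begin{itemize}
\item[(i)] $\#\{b\ge1:T^b_d\ge x\}\le N_d(x)$ for all real $x$;
\item[(ii)] $T^0_d\ge F^0_s$ for every null point $s$ with $\Delta_s\ge d$, where in part~(a) we also require $s$ to be exposed.
\end{itemize}
If such a point is rejected through depth $d$, then
\[
\#\{b\ge0:T^b_d\ge T^0_d\}\le1+\#\{b\ge1:T^b_d\ge F^0_s\}\le1+N_d(F^0_s)\le\alpha w_d(B+1).
\]
So $\Omega_d$ occurs, and the error probability is at most $\sum_d\alpha w_d\le\alpha$. Below, an empty maximum is $-\infty$.

\paragraph{Part (a).} As in \citet{goeman}, we form clusters within $I$. Let $T^b_d$ be the largest $F^b_t$ over the points $t$ that are joined to a point at distance at least $d-1$ by a path inside $\{u\in I:F^b_u>\tau\}$. Such a path lies in one cluster of $F^b$, which gives~(i).

Let $s$ be exposed with $\Delta_s\ge d$. A path of null points above $\tau$ joins $s$ to a neighbour $u$ of a vertex $v$ that is not above $\tau$. The distance from $s$ to $v$ is at least $d$, so the distance from $s$ to $u$ is at least $d-1$. This gives~(ii). In time, a null point that is not exposed lies between two different blocs that meet its cluster, which proves the second sentence of~(a).

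\paragraph{Part (b).} Define
\[
T^b_d=\max\Big\{\max_{t\in I\cap W}F^b_t:\ W\in\mathcal W_d,\ I\cap W\ne\emptyset,\ \min_{t\in I\cap W}F^b_t>\tau\Big\}.
\]
Since $T^b_d\le\max_tF^b_t$, the count in~(i) is at most the first term of Equation~\eqref{eq:pw}. Summing Lemma~\ref{lem:spectral} over the cells, with $A=I\cap W$, shows that it is at most the second. If $s\in I$ and $\Delta_s\ge d$, the whole cell of $s$ is above $\tau$, because its diameter is at most $d-1$. This gives~(ii).

For the step-down version we follow \citet{rw} and consider the first pass that rejects a null point. No column of $I$ has been deleted before this pass. Thus~(i) still holds for the same $T_d$ with the reduced $N_d$, and some $\Omega_d$ occurs.

\paragraph{Part (c).} Let $s_1,s_2,\dots$ be the points above $\tau$ that step-down max-$T$ rejects at level $w_1\alpha$, in their order of rejection. Suppose that $s_k$ is the first of them that is not significant when our procedure stops. In the last pass, $s_1,\dots,s_{k-1}$ have been deleted. The first term of Equation~\eqref{eq:pw} at $x=F^0_{s_k}$ is then at most the count that max-$T$ uses for $s_k$. Hence $1+N_1(F^0_{s_k})\le w_1\alpha(B+1)$. Since $\Delta_{s_k}\ge1$, the point $s_k$ is rejected, a contradiction. \qed

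\subsection{The Large-Sample Limit}

\begin{lemma}\label{lem:limit}
In the Gaussian model, fix $m$ and $B$ and let $n\to\infty$. Let $\xi^0,\dots,\xi^B$ be independent $N(0,\Sigma)$ vectors, and take squares coordinate-wise.
\begin{itemize}
\item[(a)] If $\theta=\mu/\sqrt n$ and the raw data are permuted, then $(F^0,F^1,\dots,F^B)$ converges in law to $((\mu+\xi^0)^2,(\xi^1)^2,\dots,(\xi^B)^2)$.
\item[(b)] If $\theta$ is fixed and the residuals are permuted, then $(F^0_I,F^1,\dots,F^B)$ converges in law to $((\xi^0_I)^2,(\xi^1)^2,\dots,(\xi^B)^2)$, and $F^0_s\to\infty$ in probability for $s\notin I$.
\end{itemize}
\end{lemma}

\begin{proof}
Permuting the rows amounts to replacing the label vector $x^0=x$ by a random rearrangement $x^b$. The statistic of a column $y$ is $Z^2/\hat\sigma^2$, where $Z=n^{-1/2}y^\top x^b$ and $(n-2)\hat\sigma^2=\sum_i(y_i-\bar y)^2-Z^2$.

Given the labels, the vectors $\zeta^b=n^{-1/2}\epsilon^\top x^b$ are jointly Gaussian with cross-covariances $\omega_{bb'}\Sigma$, where $\omega_{bb'}=(x^b)^\top x^{b'}/n$. For $b\ne b'$, $\omega_{bb'}$ has mean $0$ and variance $1/(n-1)$. So $(\zeta^0,\dots,\zeta^B)$ converges in law to $(\xi^0,\dots,\xi^B)$.

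For raw data, $Z=\sqrt n\,\theta_s\omega_{0b}+\zeta^b_s$. For permuted residuals, $Z=\zeta^b_s-\omega_{0b}\zeta^0_s$. In every case used in the lemma, $\hat\sigma^2\to1$ in probability by the law of large numbers. Both statements follow.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:false}}\label{app:false}

\paragraph{A bound on the adjusted $p$-values.} Let $\Prob^*$ denote the permutation distribution, and put $G_l(x)=\Prob^*(D_l\ge x)$. For an observed cluster, let $q_l$ be $G_l$ evaluated at its statistic of depth $l$, with the cluster padded by zeros. Troendle's adjusted $p$-value at depth $j$ is
\[
\tilde p_j=\max_{i:\,q_i\le q_j}\Prob^*\Big(\min_{l:\,q_l\ge q_i}G_l(D_l)\le q_i\Big).
\]
We always have $\Prob^*(G_l(D_l)\le q)\le q$. For $q<1$ this probability is also at most $\Prob^*(D_l>0)$, since $G_l(0)=1$. A union bound gives $\tilde p_j\le mq_j$.

Suppose moreover that $q_j<1$ and that every $l>j$ satisfies $q_l\le\varepsilon$ or $\Prob^*(D_l>0)\le\varepsilon$. Then
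\begin{equation}\label{eq:troendle}
\tilde p_j\le jq_j+m\varepsilon .
\end{equation}
Indeed, a term with $q_i\le\varepsilon$ is at most $m\varepsilon$. In a term with $q_i>\varepsilon$, each $l\le j$ contributes at most $q_j$ to the union bound, and each remaining $l>j$ contributes at most $\varepsilon$.

\paragraph{The model.} Let $\pi=\Prob(\chi^2_1>\tau)$. Take integers $1\le J<Q$ and levels $c_1,\dots,c_J\ge\tau$ such that, with $u_j=\Prob(\chi^2_1>c_j)$,
\begin{equation}\label{eq:lambda}
\lambda_j:=Q(1-\pi)\pi^{j-1}u_j<\alpha/j\qquad(j\le J).
\end{equation}
They are chosen at the end of the proof. Put $m=(2Q+1)(Q+1)$ and $s_k=(2Q+1)k$ for $k=1,\dots,Q$, so that $s_k\equiv k\pmod Q$. Let $\theta_t=1$ on the blocs $\{s_k+1,\dots,s_k+Q\}$ and $\theta_t=0$ elsewhere. Every maximal interval of null points has at least $Q+1$ points.

Let $\Sigma_{st}=\varrho^{|s-t|/Q}$ if $Q$ divides $s-t$, and $\Sigma_{st}=0$ otherwise. This is a stationary seasonal autoregression, and $\Sigma$ is positive definite for $0<\varrho<1$. Let $\xi\sim N(0,\Sigma)$. For $k\le Q$ and $j\le J$, define
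\[
E_{kj}=\big\{\xi^2_{s_k-j}<\tau,\quad \xi^2_t>\tau\text{ for }s_k-j<t<s_k,\quad \xi^2_{s_k}>c_j\big\}.
\]
Let $E$ be the event that some $E_{kj}$ occurs and that every maximal null interval contains a point with $\xi_t^2<\tau$. It depends only on $\xi_I$.

\paragraph{The limit $\varrho\to1$.} At $\varrho=1$, the signal $\xi^2$ is the periodic repetition of $Q$ independent $\chi^2_1$ variables. This has three consequences.
\begin{itemize}
\item A value below $\tau$ recurs in every maximal null interval, so $E=\bigcup_{k,j}E_{kj}$. Call its probability $P_1$.
\item A cluster preceded by a point not above $\tau$ has fewer than $Q$ points. So $D_l(\xi^2)=0$ for $l\ge Q$, and likewise from the tail.
\item A union bound over the $Q$ residues gives $\Prob(D_j(\xi^2)\ge c_j)\le\lambda_j$ for $j\le J$.
\end{itemize}
The boundaries of all these events lie in finitely many hyperplanes $\{\xi_t=\text{constant}\}$, which have probability zero for every $\varrho\le1$. Their probabilities are therefore continuous at $\varrho=1$.

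Fix $\varepsilon>0$ so small that $j(\lambda_j+\varepsilon)+m\varepsilon<\alpha$ for all $j\le J$. Then fix $\varrho<1$ such that $\Prob(E)>P_1-\varepsilon$ and, in both directions,
\begin{equation}\label{eq:ref}
\Prob(D_j\ge c_j)<\lambda_j+\varepsilon\quad(j\le J),\qquad
\Prob(D_l>0)<\varepsilon\quad(l\ge Q).
\end{equation}

\paragraph{The false positive.} By Lemma~\ref{lem:limit}(b) with $B=2$, the $\Prob^*$-probability of a continuity set has mean tending to its probability under $\xi^2$, and variance tending to zero. With probability tending to one, the inequalities~\eqref{eq:ref} thus hold for $\Prob^*$. With probability tending to one, every true effect is also above $\tau$ and has an unadjusted $p$-value at most $\varepsilon$, because its statistic diverges while the permuted statistics are tight.

Suppose in addition that $F^0_I$ satisfies the inequalities defining $E$, through some $E_{kj}$. Then each cluster meets at most one bloc. The cluster of the null point $s_k$ contains the $k$th bloc and touches neither end of the signal.

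From the head, $s_k$ has depth $j$ and $q_j\le\lambda_j+\varepsilon$. The depths $j+1,\dots,j+Q$ are true effects, and all larger depths satisfy $\Prob^*(D_l>0)\le\varepsilon$. By Equation~\eqref{eq:troendle}, the adjusted $p$-value from the head is below $\alpha$. From the tail, $s_k$ has depth greater than $Q$. Its unadjusted $p$-value is thus at most $\varepsilon$, and the adjusted one is at most $m\varepsilon<\alpha$. So $s_k$ is rejected, and the limit inferior in the proposition is at least $P_1-\varepsilon$.

\paragraph{Choice of the constants.} Take $\lambda_j=\alpha/(2j)$. For fixed $J$ and large $Q$, Equation~\eqref{eq:lambda} then gives $u_j=O(1/Q)$, so that $c_j\ge\tau$.

Work at $\varrho=1$, and let $C$ be the number of $k$ for which $E_k=\bigcup_jE_{kj}$ occurs. This union is disjoint and $\Prob(E_{kj})=\lambda_j/Q$, so
\[
\E C=\Lambda:=\frac\alpha2\sum_{j\le J}\frac1j .
\]
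The events $E_k$ and $E_{k'}$ are independent if $k$ and $k'$ are more than $J$ apart modulo $Q$. For the other pairs with $k\ne k'$, of which there are at most $2JQ$, we have $\Prob(E_k\cap E_{k'})\le\max_ju_j^2=O(Q^{-2})$. Hence the variance of $C$ is at most $\Lambda+1$ for large $Q$. Chebyshev's inequality gives $P_1\ge1-(\Lambda+1)/\Lambda^2$. Taking $J$ large, then $Q$ large, and then $\varepsilon$ small proves the proposition. \qed

\medskip
For the small example of Section~\ref{sec:original}, take $\alpha=\pi=0.05$, $Q=3$, $J=2$ and $c_2=\tau$, with $\lambda_1$ just below $\alpha$. Then $m=28$ and $\lambda_2=0.007125<\alpha/2$. At $\varrho=1$, the event $E$ occurs if exactly two of the three variables exceed $\tau$, or if exactly one does and it exceeds $c_1$. Thus $P_1\ge0.007125+0.95\lambda_1$, which can be made larger than $0.054$.

\subsection{Proof of Theorem~\ref{thm:power}}\label{app:power}

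Write $\delta=\sqrt{2r\log m}$.

\paragraph{Part (a).} The decisions of Algorithm~\ref{algo} depend only on how the statistics $F^b_t$ and $\tau$ are ordered. The limit in Lemma~\ref{lem:limit}(a) has almost surely no ties, so we may compute the power in that limit. All bounds below are uniform over eligible pairs $(\mu,s)$. For $d\le L$, the Gaussian tail bound gives
\begin{equation}\label{eq:deep}
\Prob(\Delta_s<d)\le2d\,e^{-(\delta-\sqrt\tau)^2/2}=d\,m^{-r+o(1)} .
\end{equation}
Let $\kappa=m^{o(1)}$ be the largest eigenvalue of $\Sigma$. We use Theorem~1(i) of \citet{cdp}: if $\xi\sim N(0,\Sigma)$, where $\Sigma$ has unit diagonal and eigenvalues at most $\kappa$, then all nonnegative measurable functions $f_t$ satisfy
\begin{equation}\label{eq:holder}
\E\prod_tf_t(\xi_t)\le\prod_t\big(\E f_t(\xi_t)^\kappa\big)^{1/\kappa}.
\end{equation}

For the border calibration, take $0<g<\min(\gamma,r)$ and let $d$ be the largest power of two not exceeding $m^g$. By Equation~\eqref{eq:holder}, the probability that some permuted signal has $d$ consecutive points above $\tau$ is at most $Bm\pi^{d/\kappa}\to0$. Together with Equation~\eqref{eq:deep}, this shows that $p_s\le1/(w_d(B+1))\le\alpha$ with probability tending to one.

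For the point-wise calibration, let $d$ be the largest power of two not exceeding $L$. Since $r>1-\gamma\ge\gamma$, Equation~\eqref{eq:deep} gives $\Delta_s\ge d$ with probability tending to one. Choose $r'$ with $1-\gamma<r'<\min(r,1)$ and put $x=2r'\log m$. Then also $F^0_s\ge x$ with probability tending to one. It remains to bound $N_d(x)$.

Let $K=\lceil2Bm^{-r'}\rceil$, so that $d\le m\le K\le B$ for large $m$. Each $|\mathcal B_t(x)|$ is binomial with mean at most $Be^{-x/2}\le K/2$. By Chernoff's bound, all these sets have at most $K$ elements, except with probability at most $me^{-K/6}$.

Now fix a set $S$ of $K$ rows, a cell $W$, and unit vectors $y\in\mathbb R^S$ and $a\in\mathbb R^W$. The rows of $M$ are independent. Its entries have mean zero and lie in an interval of length $1/(1-\pi)$. Equation~\eqref{eq:holder} and Hoeffding's lemma give, for every real $v$,
\[
\E\exp\big(v\,y^\top M[S,W]a\big)
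\le\prod_{b\in S}\prod_{t\in W}\big(\E e^{\kappa vy_ba_tM_{bt}}\big)^{1/\kappa}
\le\exp\Big(\frac{\kappa v^2}{8(1-\pi)^2}\Big).
\]
With $z=\sqrt{2\kappa K\log m}/(1-\pi)$, it follows that
\[
\Prob\big(y^\top M[S,W]a>z\big)\le e^{-4K\log m}.
\]
The two unit spheres have $1/4$-nets of at most $9^K$ points each, and the norm of a matrix is at most twice the maximum of its bilinear form over such nets \citep[Sections~4.2 and~4.4]{vershynin}. The number of choices of $S$, $W$ and the two net points is at most $B^Km\,9^{2K}$, which is below $e^{3K\log m}$ for large $m$. With probability tending to one, we therefore have $\|M[S,W]\|\le2z$ for all $S$ and $W$ simultaneously.

Each $\mathcal B_t(x)$ is contained in such a set $S$. Consequently,
\[
\frac{N_d(F^0_s)}B\le\frac{N_d(x)}B\le\Big\lceil\frac md\Big\rceil\frac{8\kappa K\log m}{(1-\pi)^2B}=m^{1-\gamma-r'+o(1)} .
\]
The exponent is eventually negative and $w_d\ge1/(2\log_2m)$. Hence $p_s\le\alpha$ with probability tending to one.

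\paragraph{Part (b).} Choose $g$ with $\gamma<g<1-r$ and put $q=m^{-g}$. Draw the effects independently, with $\mu_t=0$ with probability $q$ and $\mu_t=\delta$ otherwise. For every $n$, the variables $Z_t=n^{-1/2}\sum_ix_iY_{it}$ are sufficient for $\mu$, and given $\mu$ they are independent $N(\mu_t,1)$. Given the data and any randomization used by the procedure, the $\mu_t$ are therefore independent, and $t$ is null with probability
\[
\ell_t=\frac q{q+(1-q)\exp(\delta Z_t-\delta^2/2)} .
\]
On the set $H=\{t:Z_t\le\delta+\sqrt\delta\}$ we have
\[
\ell_t\ge\ell:=q\exp(-\delta^2/2-\delta^{3/2})=m^{-g-r-o(1)},
\]
and $m\ell\to\infty$. The expected number of points outside $H$ is $o(m)$.

Let $R$ be the set of rejected points and fix $\eta>0$. Averaging the FWER over $\mu$ gives
\[
\alpha\ge\Prob(V>0)\ge\Prob\big(|R\cap H|\ge\eta m\big)\big(1-e^{-\eta m\ell}\big).
\]
Hence $\E|R|/m\le\alpha+\eta+o(1)$, uniformly in $n$.

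Draw $s$ uniformly from $\{1,\dots,m\}$. The pair $(\mu,s)$ is eligible with probability at least $1-2L/m-2Lq$, which tends to one. So a weighted average of the power over finitely many eligible pairs is at most $\alpha+\eta+o(1)$ for every $n$, with weights that do not depend on $n$. By Fatou's lemma, $\Pi_m\le\alpha+\eta+o(1)$. Since $\eta$ is arbitrary, part~(b) follows.

\paragraph{Part (c).} Take $s=L$, with $\mu_t=\delta$ for $t<2L$ and $\mu_t=0$ elsewhere. In the limit $n\to\infty$, we have $F^0_s=(\delta+\xi^0_s)^2$, and the $m-2L+1$ null statistics are independent $\chi^2_1$ variables. As $m\to\infty$, the ratio $F^0_s/(2\log m)$ tends to $r<1$ in probability, while the largest null statistic divided by $2\log m$ tends to $1$. Outside an event of vanishing probability, rejecting $s$ thus forces a false positive. Hence $\Pi_m\le\alpha+o(1)$. \qed

\end{document}
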